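# The max rule is an averaging rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonmonotone proximal gradient methods test a trial point either against the maximum of the last $M+1$ objective values or against a running average with weight $p$. The two rules are regarded as incomparable and have separate convergence theories. We prove that one contains the other. If the gradient of the smooth term is Lipschitz continuous along the iterates, every run of the max-type method is a run of the averaged method, with the same trial points and backtracking decisions. The converse is false. We determine the exact exchange rate between $M$ and $p$, which is exponential, and show that the inclusion fails under every modulus of continuity weaker than Lipschitz. For a twice continuously differentiable smooth term, a weight of order $1/M$ eventually suffices if the stepsizes settle or the nonsmooth term is absent. A three-dimensional example shows that it need not suffice otherwise.

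**Keywords.** Composite optimization · Proximal gradient method · Nonmonotone line search · Merit functions

**AMS MSC.** 49J52 · 65K05 · 90C30

## 1 Introduction

We study line search methods for the composite problem

$$
\operatorname*{minimize}_{x\in\mathbb X}\ \varphi(x):=f(x)+g(x), \tag{P}
$$

where $\mathbb X$ is a Euclidean space, $f$ is continuously differentiable, and $g$ is lower semicontinuous (lsc) and extended-real-valued. Neither term needs to be convex.

A nonmonotone proximal gradient (PG) method accepts a trial point when its objective value lies sufficiently far below a reference value. The *max rule* of Grippo, Lampariello and Lucidi [6] and the *averaging rule* of Zhang and Hager [17] use, respectively,

$$
\Psi_k=\max_{0\le j\le \min\{M,k\}}\varphi(x^{k-j})
\qquad\text{and}\qquad
\Phi_k=(1-p)\Phi_{k-1}+p\,\varphi(x^k).
$$

De Marchi [2] observed that neither rule is more conservative than the other. He attributed the better theory of the averaging rule to the fact that $\Phi_k$ decreases sufficiently at every iteration, whereas $\Psi_k$ may stall.

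That comparison keeps the parameters fixed. Here we compare the two *families* of methods. Can one rule generate a run that the other cannot, whatever its parameters? If not, which weight $p$ corresponds to a memory $M$? Matching the time horizons of the rules suggests $p\approx1/M$, and the experiments in [2] indeed pair $M=5$ with $p=0.2$.

### 1.1 Related Work

For the averaging rule, subsequential convergence under weak assumptions is due to De Marchi [2]. Convergence of the whole sequence under the Kurdyka–Łojasiewicz (KL) property was established by Qian, Tao, Pan and Qi [12] and, without global Lipschitz continuity, by Kanzow and Lehmann [8].

The max rule is the classical safeguard for spectral gradient methods [1]. Kanzow and Mehlitz [9] analyzed it for (P) under additional continuity assumptions, and KL analyses are given in [13, 10]. Most recently, Jia and Wang [7] matched the guarantees known for the averaging rule under local Lipschitz continuity of $\nabla f$. Their main tool is a sufficient decrease of $\Psi_k$ over blocks of $M+1$ iterations. Merit functions for the max rule have also been constructed for direct search [3].

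Works covering both rules either argue separately for each [11] or place them in a wider framework with slack terms [15, 5]. To our knowledge, no reduction of one rule to the other has been given.

### 1.2 Contribution

Our results are expressed through a constant $\kappa$ that bounds the increase of $\varphi$ in one step relative to the decrease term of the line search. Such a constant exists whenever $\nabla f$ is Lipschitz continuous along the iterates.

- We construct an explicit merit function for the max rule that decreases sufficiently at every iteration (Lemma 4.1). This strengthens the block decrease of [7]. It also shows that the max-type method is an instance of [2, Alg. 3.1] (Theorem 4.3). The inclusion is strict (Proposition 4.4).
- Suppose the averaging rule retains a fraction $\theta$ of the decrease term. Then it accepts all max-type runs with constant $\kappa$ if and only if
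$$
p(1+\kappa)\sum_{i=0}^{M-1}\big[(1-p)(1+\kappa)\big]^i\le1-\theta
$$
(Theorems 4.2 and 4.6). Without Lipschitz continuity, no positive weight works in general (Theorem 4.7).
- For $f\in C^2$, a weight of order $1/M$ works from some iteration on, provided that the stepsizes settle or $g\equiv0$ (Theorem 5.2). For $g\equiv0$ we obtain the sharp leading constant. If neither condition holds, exponentially small weights can remain necessary forever, even for polynomial $f$ and convex $g$ (Theorem 5.4).

### Outline

Sections 2 and 3 introduce the acceptance conditions and the methods. Section 4 proves the inclusion and its sharpness. Section 5 treats twice differentiable data, and Section 6 concludes.

## 2 Preliminaries

We keep the blanket assumptions of [2].

> (A1) $f\colon\mathbb X\to\mathbb R$ is continuously differentiable.
>
> (A2) $g\colon\mathbb X\to\mathbb R\cup\{\infty\}$ is proper, lsc and prox-bounded, with threshold $\gamma_g$.
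>
> (A3) $\inf\varphi>-\infty$.

For $0<\gamma<\gamma_g$, the set $\operatorname{prox}_{\gamma g}(x):=\operatorname{argmin}_y\{g(y)+\frac1{2\gamma}\|y-x\|^2\}$ is nonempty [14, Thm. 1.25]. Fix $\gamma_{\max}\in(0,\gamma_g)$ and $\alpha\in(0,1)$. A *PG sequence* starts at $x^0\in\operatorname{dom}g$ and satisfies

$$
x^k\in\operatorname{prox}_{\gamma_kg}\big(x^{k-1}-\gamma_k\nabla f(x^{k-1})\big),\qquad 0<\gamma_k\le\gamma_{\max}. \tag{2.1}
$$

We write

$$
\varphi_k:=\varphi(x^k),\qquad \Delta_k:=x^k-x^{k-1},\qquad \delta_k:=\frac{1-\alpha}{2\gamma_k}\|\Delta_k\|^2,
$$

and set $\varphi_k:=\varphi_0$ for $k<0$. With $D_f(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$, inclusion (2.1) says that $x^k$ minimizes

$$
m_k(y):=\varphi(y)-D_f(y,x^{k-1})+\frac1{2\gamma_k}\|y-x^{k-1}\|^2. \tag{2.2}
$$

In particular, $m_k(x^k)\le m_k(x^{k-1})=\varphi_{k-1}$. If $\nabla f$ is $L$-Lipschitz on the segment $[x^{k-1},x^k]$, then $D_f(x^k,x^{k-1})\le\frac L2\|\Delta_k\|^2$. Hence

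$$
\varphi_k-\varphi_{k-1}\le\kappa\,\delta_k \tag{INC}
$$

holds with

$$
\kappa=\frac{\max\{0,L\gamma_{\max}-1\}}{1-\alpha}. \tag{2.3}
$$

This *bounded increase* condition also appears in [13, Lemma 4] and [10, Lemma 3.9 and Remark 3.10].

### 2.1 Acceptance Concepts

Let $M\ge1$. Define the running maxima $\Psi_k^j:=\max\{\varphi_{k-j},\dots,\varphi_k\}$, so that $\Psi_k=\Psi_k^M$. The max rule accepts step $k$ if

$$
\varphi_k+\delta_k\le\Psi_{k-1}. \tag{MAX}
$$

In that case $\Psi_k\le\Psi_{k-1}$.

Throughout, $p\in(0,1)$, $q:=1-p$ and $\theta\in[0,1]$. The averaging rule with parameters $(p,\theta)$ accepts step $k$ if

$$
\varphi_k+\theta\delta_k\le\Phi_{k-1},\qquad\text{where }\ \Phi_k:=q\Phi_{k-1}+p\varphi_k. \tag{AVG}
$$

In that case $\varphi_k\le\Phi_k\le\Phi_{k-1}$.

We call a PG sequence *$(p,\theta)$-averaged* if (AVG) holds for all $k\ge1$ with $\Phi_0=\varphi_0$. It is *eventually $(p,\theta)$-averaged* if, for some $k_0$ and some initial value $\Phi_{k_0}\in\mathbb R$, (AVG) holds for all $k>k_0$.

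Varying the weights above $p$ does not admit more sequences.

**Lemma 2.1.** *Suppose that $\varphi_k+\theta\delta_k\le\tilde\Phi_{k-1}$ and $\tilde\Phi_k=(1-p_k)\tilde\Phi_{k-1}+p_k\varphi_k$ with $p_k\in[p,1]$ for all $k>k_0$. Then (AVG) holds for all $k>k_0$ with $\Phi_{k_0}=\tilde\Phi_{k_0}$.*

*Proof.* If $\Phi_{k-1}\ge\tilde\Phi_{k-1}$, then (AVG) holds at $k$, and
$$
\Phi_k-\varphi_k=q(\Phi_{k-1}-\varphi_k)\ge(1-p_k)(\tilde\Phi_{k-1}-\varphi_k)=\tilde\Phi_k-\varphi_k.
$$
The claim follows by induction. ∎

## 3 Methods

We recall the averaged method [2, Alg. 3.1]. Its data are $x^0\in\operatorname{dom}g$, a tolerance $\varepsilon>0$, bounds $\gamma_{\min}\in(0,\gamma_{\max}]$ and $p_{\min}\in(0,1]$, and intervals $[\alpha_{\min},\alpha_{\max}]$ and $[\beta_{\min},\beta_{\max}]$ contained in $(0,1)$.

> **Algorithm 3.1.** Set $\Phi_0\gets\varphi(x^0)$. For $k=1,2,\dots$:
>
> 1. Pick $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$.
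> 2. Compute a trial point $x^k$ by (2.1).
> 3. If $\|\Delta_k/\gamma_k-\nabla f(x^k)+\nabla f(x^{k-1})\|\le\varepsilon$, return $x^k$.
> 4. Pick $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $\beta_k\in[\beta_{\min},\beta_{\max}]$.
> 5. If $\varphi(x^k)+\frac{1-\alpha_k}{2\gamma_k}\|\Delta_k\|^2>\Phi_{k-1}$, set $\gamma_k\gets\beta_k\gamma_k$ and go to Step 2.
> 6. Pick $p_k\in[p_{\min},1]$ and set $\Phi_k\gets(1-p_k)\Phi_{k-1}+p_k\varphi(x^k)$.

The *max variant*, studied in [9, 7], fixes $\alpha_k=\alpha$ and replaces Step 6 by $\Phi_k\gets\Psi_k$. As usual, Step 3 is omitted in statements about infinite sequences.

By Lemma 2.1, every infinite run of Algorithm 3.1 is $(p,0)$-averaged for all $p\le p_{\min}$. A PG sequence that satisfies (MAX) with stepsizes in $[\gamma_{\min},\gamma_{\max}]$ is a run of the max variant in which every first trial is accepted. All max-type examples below are of this kind.

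## 4 Comparison Analysis

Fix $\kappa\ge0$ and let $K:=1+\kappa$. Define an increasing sequence by

$$
c_0:=0,\qquad c_{j+1}:=p+qKc_j,\qquad\text{that is,}\quad c_j=p\sum_{i=0}^{j-1}(qK)^i.
$$

The condition announced in Section 1.2 reads

$$
Kc_M\le1-\theta. \tag{4.1}
$$

For every $\theta\in(0,1)$ it is satisfied by $p=(1-\theta)/\sum_{i=1}^MK^i$. Under (4.1), the merit value

$$
W_k:=\sum_{j=0}^{M-1}(c_{j+1}-c_j)\,\Psi_k^j+(1-c_M)\,\Psi_k^M
$$

is a convex combination of running maxima, so $\varphi_k\le W_k\le\Psi_k$. Although it depends only on the last $M+1$ objective values, it decreases at least as fast as a running average.

**Lemma 4.1 (One-step descent).** *Assume (4.1). If (MAX) and (INC) hold at an index $k\ge1$, then*

$$
\varphi_k+\theta\delta_k\le W_{k-1}\qquad\text{and}\qquad W_k\le qW_{k-1}+p\varphi_k.
$$

*In particular, $W_k\le W_{k-1}-p\theta\delta_k$.*

*Proof.* For a level $t\le\Psi_i$, define its age at time $i$ by
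$$
n_i(t):=\min\{j\ge0:\varphi_{i-j}\ge t\}\in\{0,\dots,M\}.
$$
The age is nondecreasing in $t$. It vanishes for $t\le\varphi_i$ and equals $j$ on $(\Psi_i^{j-1},\Psi_i^j]$. Summation by parts gives

$$
\Psi_i-W_i=\sum_{j=1}^Mc_j(\Psi_i^j-\Psi_i^{j-1})=\int_{\varphi_i}^{\Psi_i}c_{n_i(t)}\,dt. \tag{4.2}
$$

Put $a:=\varphi_{k-1}$, $b:=\Psi_{k-1}$, $y:=\varphi_k$ and $h(t):=c_{n_{k-1}(t)}$ for $t\le b$. The function $h$ is nondecreasing, with $0\le h\le c_M$. By (MAX) we have $\delta_k\le b-y$, so (INC) yields

$$
b-a\le K(b-y). \tag{4.3}
$$

(An estimate of this type also underlies [7, Prop. 5.1].) From (4.2), (4.3) and (4.1),
$$
b-W_{k-1}\le c_M(b-a)\le(1-\theta)(b-y).
$$
Thus $W_{k-1}-y\ge\theta(b-y)\ge\theta\delta_k$, which is the first assertion.

For the second, a level $t\in(y,\Psi_k]$ has age $n_k(t)=n_{k-1}(t)+1$. Moreover, $1-c_{j+1}=q(1-Kc_j)$. Since $\Psi_k\le b$ and $Kh\le1$, formula (4.2) gives

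$$
W_k-y=q\int_y^{\Psi_k}\big(1-Kh(t)\big)\,dt\le q\Big(b-y-K\int_y^bh(t)\,dt\Big).
$$

Substitute $t=b-s/K$. By (4.3), and because $h$ is nonnegative and nondecreasing,

$$
K\int_y^bh(t)\,dt=\int_0^{K(b-y)}h(b-s/K)\,ds\ge\int_0^{b-a}h(b-s)\,ds=b-W_{k-1}.
$$

Therefore $W_k-y\le q(W_{k-1}-y)$. ∎

The lemma assumes nothing about earlier iterations, so it also applies when $\nabla f$ is only locally Lipschitz and the iterates are unbounded. The steps of the max variant have bounded length, since $\delta_k\le\varphi_0-\inf\varphi$. Hence one value of $\kappa$ serves all iterations that start in a given bounded set. Applying the lemma at the indices $k,\dots,k+M$ gives
$$
\Psi_{k+M}\le W_k\le\Psi_{k-1}-p\theta\delta_k,
$$
which recovers the block decrease of [7, Prop. 5.1].

**Theorem 4.2.** *Assume (4.1). Every PG sequence satisfying (MAX) and (INC) for all $k$ is $(p,\theta)$-averaged, and*
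$$
p\theta\sum_k\delta_k\le\varphi_0-\inf\varphi.
$$

*Proof.* We have $\Phi_0=W_0=\varphi_0$. If $\Phi_{k-1}\ge W_{k-1}$, Lemma 4.1 gives (AVG) at $k$ and $\Phi_k\ge qW_{k-1}+p\varphi_k\ge W_k$. The bound follows by telescoping $p\theta\delta_k\le W_{k-1}-W_k$. ∎

An averaging rule with constant parameters may still accept trial points that the max rule rejects. The freedom in Steps 4 and 6 of Algorithm 3.1 removes this difference.

**Theorem 4.3.** *Consider a finite or infinite run of the max variant. Suppose that $\nabla f$ is $L$-Lipschitz on the convex hull of its iterates, as is the case for some $L$ if $\nabla f$ is locally Lipschitz and the iterates are bounded. Take $\kappa$ from (2.3), $\theta\in(0,1)$, and $p$ satisfying (4.1).*

*Then this run, including all trial points, rejections and its termination, is a run of Algorithm 3.1 with*
$$
p_{\min}=p,\qquad\alpha_{\min}=\alpha,\qquad\alpha_{\max}=1-\theta(1-\alpha).
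$$

*Proof.* Use the same $\gamma_k$, $\beta_k$ and proximal points as the given run. It remains to choose $p_k$ and $\alpha_k$.

Define $\Phi_0:=\varphi_0$ and
$$
\Phi_k:=\min\{\Psi_k,\ q\Phi_{k-1}+p\varphi_k\}.
$$
By Lemma 4.1 and induction, $W_k\le\Phi_k\le\Psi_k$. In particular, $\varphi_k\le\Phi_k\le q\Phi_{k-1}+p\varphi_k$. Hence $\Phi_k$ results from Step 6 with some $p_k\in[p,1]$.

Consider a trial point of iteration $k$, with objective value $y$ and max-type decrease term $\delta$. Choose $\vartheta\in[\theta,1]$ such that
$$
\vartheta\delta=\max\{\theta\delta,\ \delta-(\Psi_{k-1}-\Phi_{k-1})\},
$$
and set $\alpha_k:=1-\vartheta(1-\alpha)$. This choice does not depend on $y$. Step 5 accepts the trial point exactly when
$$
y+\theta\delta\le\Phi_{k-1}\qquad\text{and}\qquad y+\delta\le\Psi_{k-1}.
$$
A point rejected by the max variant violates the second inequality. The point accepted by the max variant satisfies both, by Lemma 4.1 and $W_{k-1}\le\Phi_{k-1}$. Step 3 is common to the two methods. ∎

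Consequently, every theorem about Algorithm 3.1 with arbitrary admissible parameters applies to these max-type runs. This includes the stationarity results of [2] and the KL results of [8], whose max-type counterparts were proved separately in [7].

Lemma 4.1 uses only the numbers $\varphi_k$ and $\delta_k$, so Theorem 4.2 extends beyond PG methods. For instance, consider Armijo steps $x+td$ with $0<t\le1$, $\langle\nabla f(x),d\rangle\le-c\|d\|^2$ and decrease term $\delta=\sigma t|\langle\nabla f(x),d\rangle|$. If $\nabla f$ is $L$-Lipschitz, they satisfy (INC) with $\kappa=L/(2c\sigma)$. This covers Newton-type directions as in [6].

There is no reduction in the opposite direction. The proof of the next statement is in the Additional Material.

**Proposition 4.4.** *Let $f(x)=x^2/2$ on $\mathbb R$ and $g\equiv0$. For every $p\in(0,1)$ there is a $(p,1)$-averaged PG sequence with stepsizes in $[1/2,3]$ that, for every $M$, violates (MAX) infinitely often.*

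### 4.1 Exchange Rates

Fix $\kappa>0$ and $\theta<1$. As $M\to\infty$, the largest weight allowed by (4.1) is

$$
p=(1+o(1))\,\frac{(1-\theta)\,\kappa}{(1+\kappa)^{M+1}}.
$$

Indeed, $c_M\ge1-q^M$, so (4.1) forces $q^M\ge\kappa/K$. Then $1\ge Kc_M\ge pq^MK^M$ gives $p=O(K^{-M})$. Hence $q^M\to1$ and $Kc_M\sim pK^{M+1}/\kappa$.

We now show that (4.1) cannot be improved, even if finitely many iterations are discarded. The following interpolation lemma, proved in the Additional Material, turns number sequences into gradient iterations.

**Lemma 4.5.** *Let $\varphi_k\in\mathbb R$ and $\delta_k>0$ be given, with $\sum_k\sqrt{\delta_k}<\infty$. Put $x^0:=0$, $x^k:=x^{k-1}+\sqrt{2\delta_k/(1-\alpha)}$ and $x^\star:=\lim x^k$. There is a $C^1$, piecewise $C^2$ function $f$ on $[0,x^\star)$ such that $f(x^k)=\varphi_k$, $x^k=x^{k-1}-f'(x^{k-1})$, and*

$$
-\ell_k-\frac{\delta_{k+1}}{\delta_k}\le f''\le\ell_k\quad\text{on }(x^{k-1},x^k),\qquad \ell_k:=13+3(1-\alpha)\frac{|\varphi_k-\varphi_{k-1}|}{\delta_k}.
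$$

*If $f''$ is integrable, then $f$ extends to a $C^1$ function on $\mathbb R$ that is bounded below and has $f''=0$ outside $[0,x^\star]$.*

Our examples are built from *cycles*. A cycle starting at index $i$, with parameters $H>0$, $K\ge1$ and an integer $N\ge1$, has two parts.

- The first part is a drop followed by a climb:
$$
\delta_{i+j}=HK^{1-j},\qquad\varphi_{i+j}=\varphi_i-\delta_{i+j}\qquad(j=1,\dots,M+1).
$$
- The second part consists of $N$ small steps with $\delta_k=H/N^2$ and $\varphi_k=\varphi_{k-1}-\delta_k$.

All these steps satisfy (MAX). The climbing steps $j\ge2$ have $\varphi_k-\varphi_{k-1}=(K-1)\delta_k$, and all others have $\varphi_k-\varphi_{k-1}=-\delta_k$. Thus (INC) holds with $\kappa=K-1$.

Unrolling the average gives $\Phi_{i+M}-\varphi_i=q^M(\Phi_i-\varphi_i)-HK^{1-M}c_M$. Therefore (AVG) holds at $k=i+M+1$ if and only if

$$
q^M\,\frac{\Phi_i-\varphi_i}{H}\ \ge\ K^{-M}\big(Kc_M-1+\theta\big). \tag{4.4}
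$$

Now concatenate cycles $n=0,1,\dots$ with parameters $(4^{-n},K_n,N_n)$ and starting indices $i_n$. Suppose that the resulting sequence is eventually $(p,\theta)$-averaged. For large $n$, put $\sigma_n:=4^n(\Phi_{i_n}-\varphi_{i_n})\ge0$.

Since $\Phi_k$ is nonincreasing, $\Phi_k-\varphi_k\le4^{-n}(\sigma_n+1)$ at the end of the climb. Each small step satisfies $\Phi_k-\varphi_k=q(\Phi_{k-1}-\varphi_{k-1}+\delta_k)$. It follows that

$$
\sigma_{n+1}\le4q^{N_n}(\sigma_n+1)+4/N_n. \tag{4.5}
$$

**Theorem 4.6.** *Suppose that (4.1) fails, and let $L:=13+3(1-\alpha)\max\{1,\kappa\}$. On $\mathbb X=\mathbb R$, with $g\equiv0$ and $\gamma_k\equiv1$, each of the following is realized by a function $f$ that is bounded below and a convergent PG sequence satisfying (MAX) and (INC) for all $k$.*

*(i) $f'$ is $(L+1)$-Lipschitz, and the sequence is not $(p,\theta)$-averaged.*

*(ii) $f'$ is Lipschitz, $f''\le L$ almost everywhere, and the sequence is not eventually $(p,\theta)$-averaged.*

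*Proof.* The right-hand side of (4.4) is positive by assumption. Denote it by $\eta$.

(i) Take the first part of a cycle with $i=0$ and $H=1$. Continue with $\delta_k=\delta_{k-1}/4$ and $\varphi_k=\varphi_{k-1}-\delta_k$. Then $\ell_k\le L$ and $\delta_{k+1}\le\delta_k$ for all $k$, so Lemma 4.5 provides $f$. Since $\Phi_0=\varphi_0$, inequality (4.4) fails.

(ii) Concatenate cycles with $K_n=K$ and $N_n=N$, where $N$ is so large that $4q^N\le1/2$ and $8q^N+8/N<\eta$. Again $\ell_k\le L$, and $\delta_{k+1}/\delta_k$ takes finitely many values, so Lemma 4.5 provides $f$. If the sequence were eventually $(p,\theta)$-averaged, (4.5) would give $\limsup\sigma_n\le8q^N+8/N<\eta$. This contradicts (4.4). ∎

The exchange rate is thus exact in terms of $\kappa$. In terms of a Lipschitz constant $L$ with $L\gamma_{\max}\ge17$, formula (2.3) and part (i) determine the base of the exponential up to an absolute factor. It is of order $L\gamma_{\max}/(1-\alpha)$.

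The same construction shows that Lipschitz continuity is the borderline for the inclusion.

**Theorem 4.7.** *Let $\omega\colon[0,\infty)\to[0,\infty)$ be continuous, concave and strictly increasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. There are a function $f\colon\mathbb R\to\mathbb R$, bounded below, and a constant $C$ with*
$$
|f'(x)-f'(y)|\le C\omega(|x-y|),
$$
*for which the following holds. Some convergent PG sequence with $g\equiv0$ and $\gamma_k\equiv1$ satisfies (MAX) with $M=1$ for all $k$, but is not eventually $(p,0)$-averaged for any $p$. In particular, no tail of it is a run of Algorithm 3.1.*

*Proof.* Concatenate cycles with $M=1$ and $K_n=N_n$. The sum of $\sqrt{\delta_k}$ over cycle $n$ is at most $3\cdot2^{-n}$. Whatever the $N_n$, cycle $n$ therefore lies within distance $2^{-n}R$ of $x^\star$, where $R:=6\sqrt{2/(1-\alpha)}$.

The right derivative $\omega'$ is positive and nonincreasing, and it tends to $\infty$ at $0$. Choose
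$$
N_n:=\Big\lfloor\sqrt{\omega'(2^{-n}R)/\omega'(R)}\Big\rfloor,
$$
so that $N_n\ge1$ and $N_n\to\infty$. On cycle $n$, Lemma 4.5 gives
$$
|f''(x)|\le13+3N_n+N_n^2\le17N_n^2\le C\omega'(x^\star-x),\qquad C:=17/\omega'(R).
$$
Hence $f''$ is integrable. The bound on $f'$ follows by integration and subadditivity of $\omega$.

If the sequence were eventually $(p,0)$-averaged, (4.5) would give $\sigma_n\to0$. But (4.4) with $c_1=p$ requires $q\sigma_n\ge p-1/N_n$, a contradiction. ∎

## 5 Stepsize Selection and Smooth Examples

The examples of Section 4.1 have curvature that oscillates at arbitrarily small scales. If $f\in C^2$, then $f$ is nearly quadratic over any $M+1$ late iterations. In two situations this makes an entire climb obey a bound like the one for a single step.

Consider a bounded PG sequence that satisfies (MAX) for all $k$, with $f\in C^2$ and $\gamma_k\ge\underline\gamma>0$. Let $L$ be such that $\nabla^2f\preceq L\,\mathrm{Id}$ at all accumulation points and $\tau:=L\gamma_{\max}\ge1$. The two situations, each with its constant $\lambda$, are:

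> (a) $\gamma_{k+1}-\gamma_k\to0$, with $\lambda:=\dfrac{\tau-1}{1-\alpha}$;
>
> (b) $g\equiv0$ and $2L\underline\gamma\ge1$, with $\lambda:=\dfrac{(\tau-1)^2}{\tau(1-\alpha)}$.

The lower bounds on $L$ can always be met by enlarging it. Case (a) allows any $g$ satisfying (A2). It includes the "plain" strategy of [2, §5], which reuses the previous stepsize, as long as the safeguard $\gamma_{\min}$ is inactive. Case (b) allows arbitrary stepsizes in $[\underline\gamma,\gamma_{\max}]$, including spectral ones.

**Lemma 5.1.** *In either case, for every $\epsilon>0$ and all sufficiently large $k$,*

$$
\varphi_k-\varphi_j\le\lambda\delta_k+\epsilon\sum_{i=j+1}^k\delta_i\qquad\text{for all }j\in\{k-1-M,\dots,k-1\}.
$$

*Proof.* Since $\nabla f$ is Lipschitz on bounded sets, Theorem 4.2 gives $\delta_k\to0$, and thus $\Delta_k\to0$. Let $A$ be the Hessian of $f$ at an accumulation point nearest to $x^j$. Then $A\preceq L\,\mathrm{Id}$. By uniform continuity, $\nabla^2f=A+o(1)$ on the convex hull of $x^j,\dots,x^k$. All Landau symbols refer to $k\to\infty$ and are uniform in $j$. Note that $\delta_i$ and $\|\Delta_i\|^2$ agree up to bounded factors.

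*Case (a).* Set $E_i:=\varphi_{i-1}+m_i(x^i)$. The second term is the forward-backward envelope [16] at $x^{i-1}$. The following comparison is modeled on the two-step energy argument of Goles and Olivos [4] for symmetric threshold networks.

From $m_{i+1}(x^{i+1})\le m_{i+1}(x^{i-1})$ and (2.2),

$$
E_{i+1}-E_i\le D_f(x^i,x^{i-1})-D_f(x^{i-1},x^i)+\Big(\frac1{2\gamma_{i+1}}-\frac1{2\gamma_i}\Big)\|\Delta_i\|^2.
$$

For $j<i<k$, both $D_f$ terms equal $\frac12\langle\Delta_i,A\Delta_i\rangle+o(\delta_i)$, so the right-hand side is $o(\delta_i)$. Using $m_i(x^i)\le\varphi_{i-1}$ at $i=k$ and at $i=j+1$, we obtain

$$
2m_k(x^k)\le E_k\le E_{j+1}+o\Big(\sum_{i=j+1}^k\delta_i\Big)\le2\varphi_j+o\Big(\sum_{i=j+1}^k\delta_i\Big).
$$

The claim follows, because
$$
\varphi_k-m_k(x^k)=D_f(x^k,x^{k-1})-\frac{\|\Delta_k\|^2}{2\gamma_k}\le\lambda\delta_k+o(\delta_k).
$$

*Case (b).* Let $v:=\nabla f(x^j)$, so that $\|v\|^2=O(\delta_{j+1})$. Define
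$$
Q(y):=f(x^j)+\langle v,y-x^j\rangle+\tfrac12\langle y-x^j,A(y-x^j)\rangle,
$$
and let $y^j:=x^j$ and $y^i:=y^{i-1}-\gamma_i\nabla Q(y^{i-1})$. Since $\nabla f(x^i)-\nabla Q(x^i)=o(\|x^i-x^j\|)$, induction over at most $M+1$ steps gives $x^i-x^j=O(\|v\|)$ and $x^i-y^i=o(\|v\|)$. Consequently,
$$
\varphi_k=Q(y^k)+o(\|v\|^2),\qquad
\delta_k=(1-\alpha)\frac{\gamma_k}2\|\nabla Q(y^{k-1})\|^2+o(\|v\|^2).
$$
It therefore suffices to show that

$$
Q(y^k)-Q(y^j)\le\frac{(\tau-1)^2}{\tau}\cdot\frac{\gamma_k}2\|\nabla Q(y^{k-1})\|^2.
$$

After diagonalizing $A$, we may assume that $Q$ is a function of one variable with curvature $a\le L$. If $a\gamma_{\max}\le2$, no step increases $Q$, and the left-hand side is nonpositive.

Otherwise $a>0$, and $s:=\gamma_ka$ lies in $[2\underline\gamma/\gamma_{\max},\tau]\subseteq[1/\tau,\tau]$. Then
$$
Q(y^k)-Q(y^j)\le Q(y^k)-\min Q=\frac{(1-s)^2}{s}\cdot\frac{\gamma_k}2\,Q'(y^{k-1})^2.
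$$
On $[1/\tau,\tau]$ we have $(1-s)^2/s=s+1/s-2\le(\tau-1)^2/\tau$. ∎

One can therefore switch from the max rule to the averaging rule at any late iteration, keep the current reference value, and use a weight of order $1/M$.

**Theorem 5.2.** *In case (a) or (b), suppose that*

$$
(1-p)^M>\frac{\lambda+\theta}{\lambda+1}.
$$

*Then, for every sufficiently large $k_0$, (AVG) holds for all $k>k_0$ with $\Phi_{k_0}:=\Psi_{k_0}$.*

*Proof.* Increasing $\theta$ slightly, we may assume $\theta\in(0,1)$. Choose $\epsilon>0$ such that, with $\lambda':=\lambda+\epsilon$,
$$
\frac{\lambda'+\theta}{\lambda'+1}+\frac{\epsilon M}\theta\le q^M.
$$
Let $k_0$ be so large that Lemma 5.1 applies for all $k>k_0$. Fix $k>k_0$ and assume inductively that (AVG) holds at all indices strictly between $k_0$ and $k$. Put
$$
l:=\max\{k_0,k-1-M\},\qquad\mu:=\min_{l\le j<k}\varphi_j,\qquad S:=\Phi_l-\mu\ge0.
$$

We have $\Psi_{k-1}\le\Phi_l$. For $l=k_0$ this follows from the monotonicity of $\Psi$. Otherwise it follows from $\varphi_j\le\Phi_j\le\Phi_l$ for $l\le j<k$. Hence (MAX) gives
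$$
\varphi_k-\mu+\delta_k\le S.
$$

For $l<i<k$, the induction hypothesis yields $\theta\delta_i\le\Phi_{i-1}-\varphi_i\le S$. Lemma 5.1 then gives
$$
\varphi_k-\mu-\lambda'\delta_k\le\epsilon MS/\theta.
$$

Add these two inequalities with weights $\frac{\lambda'+\theta}{\lambda'+1}$ and $\frac{1-\theta}{\lambda'+1}$. The result is $\varphi_k-\mu+\theta\delta_k\le q^MS$.

Finally, $\Phi_j-\mu\ge q(\Phi_{j-1}-\mu)$ for $l<j<k$, so $\Phi_{k-1}-\mu\ge q^MS$. This proves (AVG) at $k$. ∎

For $p=c/M$ and large $M$, the theorem applies whenever $c<\log\frac{\lambda+1}{\lambda+\theta}$. In case (b) with $\tau>2$, this constant is optimal.

**Example 5.3.** Let $f(x)=Lx^2/2$, $g\equiv0$ and $\tau>2$. Put
$$
s:=(\tau-1)^2>1,\qquad r:=\frac{\lambda}{\lambda+1},\qquad\xi:=\sqrt{rs^{-M}},
$$
and take $M$ so large that $\xi\le1/2$. From $x^0\ne0$, repeat one step of size $(1-\xi)/L$ followed by $M$ steps of size $\gamma_{\max}$.

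A period that starts at the value $P$ passes through the values $\xi^2P,\ s\xi^2P,\ \dots,\ s^M\xi^2P=rP$. Its first step satisfies $\varphi_k+\delta_k\le(\xi^2+1-\xi)P\le P$. The other steps have $\delta_k=\varphi_k/\lambda$, so $\varphi_k+\delta_k=\varphi_k/r\le P$. Thus (MAX) holds throughout.

If $k_0$ starts a period, then $\Phi_{k_0}=\Psi_{k_0}=P$. At $k=k_0+M+1$,
$$
\Phi_{k-1}\le\Big(q^M+\frac p{s-1}\Big)P,\qquad\varphi_k+\theta\delta_k=\frac{\lambda+\theta}{\lambda+1}P.
$$
The conclusion of Theorem 5.2 therefore fails for $p=c/M$ and large $M$ whenever $c>\log\frac{\lambda+1}{\lambda+\theta}$.

### Oscillating Proximal Stepsizes

Cases (a) and (b) might suggest that smoothness of $f$ alone is enough. It is not: varying stepsizes combined with a proximal term restore the exponential rate.

**Theorem 5.4.** *There are a quartic polynomial $f$ and a convex function $g$ on a three-dimensional Euclidean space, satisfying (A1)–(A3), and a constant $c>0$ with the following property. For every sufficiently large $M$, some convergent PG sequence with stepsizes in $[1/5,4]$ satisfies (MAX) for all $k$ but is not eventually $(p,0)$-averaged for any $p>e^{-cM}$.*

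*Proof.* Use coordinates $(u,w,z)$ with squared norm $\eta u^2+w^2+z^2$, where $\eta>0$ is fixed below. Let $\iota_B$ be the indicator function of the closed unit ball $B$, and set

$$
f:=\tfrac12u^2-2uw+\tfrac37w^2+\tfrac14z^4,\qquad g:=u^2+\iota_B.
$$

On $B$ we have $\varphi=Q(u,w)+z^4/4$ with $Q:=\frac32u^2-2uw+\frac37w^2$. Whenever its result lies in $B$, a PG step is given by

$$
u^+=\frac{2w-u+\eta u/\gamma}{2+\eta/\gamma},\qquad w^+=w+\gamma\big(2u-\tfrac67w\big),\qquad z^+=z-\gamma z^3.
$$

*Step 1: expanding and contracting pairs.* These formulas remain meaningful at $\eta=0$. There, the stepsizes $\gamma'=7/32$ and $\gamma''=7/2$ move $(u,w)$ along
$$
(4,4)\mapsto(2,5)\mapsto(4,4).
$$
In both steps, the quantity

$$
Q(u^+,w^+)+\frac{\eta(u^+-u)^2+(w^+-w)^2}{2\gamma} \tag{5.1}
$$

equals $-1$. The Jacobian of the endpoint with respect to $(\gamma',\gamma'')$ is triangular, with diagonal entries $32/7$ and $-2/7$.

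By the implicit function theorem, we can fix $\eta>0$, $R>1$ and two pairs of stepsizes in $[1/5,4]$ that map $(4,4)$ to $R^{1/2}(4,4)$ and to $R^{-1/2}(4,4)$, with (5.1) negative in all four steps. The update of $(u,w)$ is linear, so the pairs act in the same way on all positive multiples of $(4,4)$. The *expanding* pair multiplies $Q$ by $R$, and the *contracting* pair divides it by $R$.

*Step 2: the third coordinate.* Let $0<z_0\le1/5$ and $\psi_k:=z_k^4/4$. For stepsizes in $[1/5,4]$ we have $z_k\downarrow0$ and $z_k/z_{k-1}\to1$. The descent lemma with constant $3z_0^2$ and the convexity of $z^4$ give, respectively,

$$
\psi_k+\frac{(z_k-z_{k-1})^2}{2\gamma_k}\le\psi_{k-1}-\frac{z_{k-1}^6}{20},
\qquad
\psi_{k-1}-\psi_k\le4z_{k-1}^6. \tag{5.2}
$$

Take $z_0$ so small that $(1-4z_0^2)^{6(M+1)}\ge1/R$. Then $z_k^6$ decreases by a factor of at most $R$ over any $M+1$ steps.

*Step 3: the sequence.* Let $m:=\lfloor(M-1)/4\rfloor\ge1$. The sequence is built in blocks. At the start $i$ of a block, $(u_i,w_i)$ is a positive multiple of $(4,4)$, and
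$$
b:=-Q(u_i,w_i)\quad\text{satisfies}\quad\nu:=20b/z_i^6\in[R^{-2},1].
$$
We initialize with $\nu=1$. The block consists of $m$ expanding pairs, then $m$ contracting pairs, and one further contracting pair if $\nu>1/R$. Its length is at most $M+1$. By Step 2, the next block again has $\nu\in[R^{-2},1]$.

Within a block, $u_k^2+w_k^2=O(R^mz_i^6)$. Hence the sequence converges to $0$, and it stays in $B$ if $z_0$ is small enough. At every step $k$ of the block, the negativity of (5.1) and the first inequality in (5.2) give
$$
\varphi_k+\delta_k\le\psi_i-z_i^6/20\le\psi_i-b=\varphi_i\le\Psi_{k-1}.
$$
Thus (MAX) holds. We also have $\varphi_k\le\psi_k$ for all $k$.

*Step 4: the weight.* Suppose that the sequence is eventually $(p,0)$-averaged. Then $\Phi_k$ eventually decreases to $0$. Consider a late block from $i$ to $i'$, and let $k:=i+2m$. We have
$$
\varphi_k\le\psi_i-R^mb,\qquad\Phi_{k-1}\ge\Phi_{i'}\ge\varphi_{i'}\ge\psi_{i'}-b.
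$$
Therefore
$$
\Phi_i-\Phi_{i'}\ge\Phi_{k-1}-\Phi_k=p(\Phi_{k-1}-\varphi_k)\ge p\big[(R^m-1)b-(\psi_i-\psi_{i'})\big].
$$
By (5.2), $\psi_i-\psi_{i'}\le4(M+1)z_i^6\le80R^2(M+1)b$. It follows that
$$
\Phi_i-\Phi_{i'}\ge p\,\Gamma\,(\psi_i-\psi_{i'}),\qquad\Gamma:=\frac{R^m-1}{80R^2(M+1)}-1.
$$
Summing over this block and all later ones gives $\Phi_i\ge p\Gamma\psi_i$.

On the other hand, $\varphi_k\le\psi_k$ implies
$$
\frac{\Phi_k}{\psi_k}\le q\,\frac{\psi_{k-1}}{\psi_k}\cdot\frac{\Phi_{k-1}}{\psi_{k-1}}+p.
$$
Since $\psi_{k-1}/\psi_k\to1$, we get $\limsup\Phi_k/\psi_k\le1$. Hence $p\Gamma\le1$. For any fixed $c\in(0,\frac14\log R)$ we have $\Gamma\ge e^{cM}$ when $M$ is large, which proves the claim. ∎

## 6 Conclusions

When the gradient is Lipschitz continuous along the iterates, max-type proximal gradient methods form a proper subfamily of the averaged ones. Sufficient decrease at every iteration, previously seen as the advantage of averaging, is available for the max rule through the merit $W_k$. In the worst case the corresponding weight is exponentially small in $M$. The correspondence $p\asymp1/M$ holds asymptotically for $C^2$ data if the stepsizes settle or there is no proximal term.

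The reduction transfers qualitative results and orders of convergence. Constants that depend on $1/p_{\min}$ become exponential in $M$, so direct analyses of the max rule may give better ones. We have not determined the best constant in case (a) of Theorem 5.2. The stepsizes in Theorem 5.4 are prescribed, and we do not know whether Barzilai–Borwein stepsizes can produce the same behavior.

## Additional Material

*Proof of Proposition 4.4.* Start at $x^0=1$ and run phases $n=1,2,\dots$. Phase $n$ consists of one step of size $1-\xi_n$ followed by $n$ steps of size $3$, where $0<\xi_n\le1/2$ and $2\cdot4^n\xi_n^2\le q^n$.

Suppose that the phase starts at index $i$ with $\Phi_i\ge\varphi_i=:P>0$. Its first step satisfies
$$
\varphi_{i+1}+\delta_{i+1}\le(\xi_n^2+1-\xi_n)P\le\Phi_i.
$$
Each later step $k$ of the phase multiplies the objective by $4$ and has $\delta_k\le\varphi_k$. Since $\varphi\ge0$,
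$$
\varphi_k+\delta_k\le2\cdot4^n\xi_n^2P\le q^nP\le\Phi_{k-1}.
$$
By induction the sequence is $(p,1)$-averaged. In phase $n$ the objective increases $n$ times in a row, so the last step of the phase violates (MAX) whenever $n\ge M+1$. ∎

*Proof of Lemma 4.5.* Let $d_k:=x^k-x^{k-1}$. For fixed $k$, put
$$
r:=\frac{d_{k+1}}{d_k},\qquad s:=\frac{\varphi_k-\varphi_{k-1}}{d_k^2},\qquad n:=\max\{1,r\},\qquad c:=s+1-\frac{1-r}{n+1}.
$$
Set $f(0):=\varphi_0$ and define $f'(x^{k-1}+td_k):=d_kh(t)$ for $t\in[0,1]$, where
$$
h(t):=-1+(1-r)t^n+6ct(1-t).
$$
Then $h(0)=-1$, $h(1)=-r$ and $\int_0^1h=s$. So $f'$ is continuous, $f'(x^{k-1})=-d_k$ and $f(x^k)=\varphi_k$.

On the $k$-th interval,
$$
f''=h'(t)=(1-r)nt^{n-1}+6c(1-2t).
$$
The first term lies in $[-r^2,1]$, and $|c|\le|s|+2$. The stated bounds follow from $r^2=\delta_{k+1}/\delta_k$ and $\ell_k=13+6|s|$.

If $f''$ is integrable, then $f'$ has a limit at $x^\star$. This limit is $0$, because $d_k\to0$. Extend $f$ by a constant to the right of $x^\star$, and affinely with slope $-d_1<0$ to the left of $0$. The extension is $C^1$ and bounded below. ∎
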